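# Minimax Exponents for Estimating Conditional Average Treatment Effects Using Separate Regressions in Each Treatment Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest estimator of the conditional average treatment effect (CATE) fits a regression in each treatment arm and contrasts the fits. With observational data it can produce spurious interactions, and it is commonly thought to be neither doubly robust nor able to benefit from a simple CATE. We determine how accurate it can be when each fit uses only the data of its own arm. Suppose that each arm has $n$ patients, that the covariate densities are bounded above and below on $[0,1]^d$, and that the logit propensity score, the log baseline mean and the log ratio of means have Hölder smoothness $\alpha$, $\beta$ and $\gamma$. Let $s=(\alpha+\beta)/d$ and $\rho_*=\gamma/(2\gamma+d)$. We prove that the minimax exponent of the pointwise error over all separate regressions is $\min(s,\rho_*)$. Separate regressions attain the oracle rate $n^{-\rho_*}$ whenever $s>\rho_*$, and no method attains it when $s<\rho_*$. In the latter case pooling the arms improves the exponent. However, no interactive procedure that exchanges at most $n^{2s}$ bits between the arms improves it, while any larger power of $n$ suffices. For $\alpha,\beta\le1$ we find the minimax exponent at every polynomial communication budget.

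## 1 Introduction

Choosing a treatment for an individual patient requires an estimate of how the treatment effect varies with the patient's covariates. Let $Y^{(1)}$ and $Y^{(0)}$ be nonnegative potential outcomes, such as numbers of relapses, and let $Z$ be the covariates. Yadlowsky et al. (2021) study the ratio-based CATE

$$D(z)=\frac{\mathrm E(Y^{(1)}\mid Z=z)}{\mathrm E(Y^{(0)}\mid Z=z)}.$$

Their starting point is that the usual estimator in trials, a contrast of two separately fitted regressions (Zhao et al., 2013), is unreliable in observational data. The arms have different covariate distributions, so the approximation errors of the two fits do not cancel. What remains looks like effect heterogeneity. Both of their remedies estimate a propensity score from the pooled arms.

Separate fitting has practical attractions. The arms may belong to different registries. A new treatment can be added without refitting the old ones, and contrasts among several treatments are automatically consistent with each other. It is therefore worth knowing whether the failure belongs to separate fitting itself or only to the regressions in common use.

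We show that, in Hölder models, it largely belongs to the regressions. We construct a single-arm regression that sees neither the other arm nor a propensity score. Each fit can be a poor prediction of its own arm. Yet the bias that confounding causes in the ratio of two fits is a product of approximation errors for the propensity score and the baseline mean. Apart from one boundary case, this ratio attains the oracle rate whenever any estimator does (Theorem 1). Below that boundary we prove a lower bound with the same exponent. It applies to all separate regressions, and also to interactive procedures with a polynomial communication budget (Theorem 2). We then show that the exponent of this budget is sharp (Theorem 3).

### 1.1 A motivating example

In the example of Yadlowsky et al. (2021, Section 2.1), the treatment has no effect and the two arms have covariate laws $N(1/2,1)$ and $N(-1/2,1)$. Misspecified Poisson regressions then report a strong interaction.

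Suppose instead that each arm first reweights its patients by $e^{tZ}$, choosing its own $t$ to make the weighted mean of $Z$ zero. Both arms arrive at $N(0,1)$, and the interaction disappears. Normality is irrelevant here. If the densities are proportional to $f(z)e^{a_rz}$ for an unknown $f$, both arms arrive at the member of this exponential family with mean zero. They agree on a target population without communicating. Since a smooth log density ratio is locally close to a polynomial, the same device is available in small cells of the covariate space.

The example raises three questions.

1. Can separate regressions attain the oracle rate under the smoothness conditions required by the best pooled methods?
2. When the oracle rate is out of reach, how much is lost by fitting separately?
3. How much information must the arms exchange to reduce that loss?

Table 1 illustrates the answers.

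**Table 1.** Best exponent $\rho$ in the error $n^{-\rho}$ for a log-linear CATE and Lipschitz nuisance functions.

| Procedure | $d=3$ | $d=8$ |
|---|---|---|
| Separate fits, each rate-optimal for prediction | at most $1/5$ | at most $1/10$ |
| Best separate fits | $1/2$ | $1/4$ |
| Exchange of $n^{1/2}$ bits | $1/2$ | $1/4$ |
| Exchange of $n^{3/4}$ bits | $1/2$ | $7/24$ |
| Pooled data | $1/2$ | $1/3$ |

### 1.2 Related Approaches

Künzel et al. (2019) call the contrast of separate fits the T-learner. Its tendency to inherit the errors of the individual regressions motivates their X-learner, the R-learner (Nie and Wager, 2021) and the DR-learner (Kennedy, 2023). We are not aware of an earlier determination of the best rate over all T-learners.

For pooled data and the difference-based CATE, the threshold $s=\rho_*$ is known from Kennedy (2023) and Kennedy et al. (2024); see also Gao and Han (2020). Hou and Li (2026) determine the pooled exponent when the covariate density is only bounded above and below, as it is here. That exponent is $\rho_*$ for $s\ge\rho_*$. For $s<\rho_*$ and $\alpha,\beta\le1$ it is the harmonic mean of $s$ and $\rho_*$. These estimators all combine records from both arms. Our contribution concerns what can be done without doing so.

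Our weights are a local form of entropy balancing (Hainmueller, 2012), whose double robustness was shown by Zhao and Percival (2017). Chan et al. (2016) calibrate each arm to the pooled sample, and Cohn and Zubizarreta (2022) match each arm separately to a given covariate profile. Product biases from undersmoothing appear in Donald and Newey (1994) and Newey and Robins (2018). We also use the generalized jackknife (Schucany et al., 1971), and a gamma-type estimating equation of the kind used for risk ratios by Dukes and Vansteelandt (2018).

The lower bound builds on mixtures of local perturbations (Robins et al., 2009) and on moment matching (Wu and Yang, 2016; Zeng et al., 2024). Here moments are matched within each arm, so that the treatment effect is visible only in the dependence between the arms. Communication bounds for detecting dependence are due to Hadar et al. (2019) and, for rare events, Liu (2021). Our Lemma 3 is a Fisher information counterpart of Liu's bound, for which we give a direct proof.

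## 2 Method

We observe two independent samples. Arm $r\in\{0,1\}$ consists of $n$ independent copies of $(Z,Y)$, where $Z\in[0,1]^d$ has density $f_r$ and $Y$ has conditional mean $\mu_r(Z)$. Under unconfoundedness, $D=\mu_1/\mu_0$. The logit of the propensity score is $\log(f_1/f_0)$ plus a constant.

For $a>0$, let $\mathcal H(a,L)$ contain the functions whose derivatives of order less than $a$ are bounded by $L$, and whose derivatives of order $\lceil a\rceil-1$ are Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $L$. Let $\mathcal H(0,L)$ contain all measurable functions bounded by $L$. To include the semiparametric model of Yadlowsky et al., we use $\mathcal H(\infty,L)$ as shorthand for the functions $\delta_0^\top\tilde z$ with $\tilde z=(1,z^\top)^\top$ and $\|\delta_0\|_1\le L$.

**Assumption 1.** For constants $L>0$, $\gamma\in(0,\infty]$ and $\alpha,\beta\in[0,\infty)$ with $\alpha+\beta>0$:

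- (a) $|\log f_r|\le L$ for $r=0,1$;
- (b) $\log(f_1/f_0)\in\mathcal H(\alpha,L)$;
- (c) $\log\mu_0\in\mathcal H(\beta,L)$;
- (d) $\log D\in\mathcal H(\gamma,L)$;
- (e) $Y\ge0$, and $\operatorname{var}(Y\mid Z)\le e^L\mu_r(Z)$ in arm $r$.

Neither $f_0$ nor $f_1$ is assumed to be smooth. Let $\mathcal P$ denote this model and put

$$s=\frac{\alpha+\beta}{d},\qquad \rho_*=\frac1{2+d/\gamma}.$$

The *oracle rate* $n^{-\rho_*}$ is the optimal rate when $\mu_0$, $f_0$ and $f_1$ are known. For a fixed $z_0\in[0,1]^d$, the risk of an estimator is

$$\mathcal R_n(\widehat D)=\sup_{\mathcal P}\Big[\mathrm E\{\log\widehat D(z_0)-\log D(z_0)\}^2\Big]^{1/2}.$$

An estimator is *separate* if $\widehat D=\widehat m_1/\widehat m_0$, where $\widehat m_r$ is a positive function computed in any way from arm $r$ alone. Throughout, $C$ and $c$ are positive constants that do not depend on $n$, on $z_0$ or on the law in $\mathcal P$.

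### 2.1 Why good predictions give poor contrasts

The poor reputation of separate estimators is deserved when the fits are accurate predictions. This follows from the bias-variance argument of Low (1995). Fix a smooth, compactly supported $\Psi:\mathbb R^d\to[0,1]$ that equals one near the origin.

**Proposition 1.** Let $\beta>0$ and $a_n\to0$. If $\log\widehat m_0(z_0)$ estimates $\log\mu_0(z_0)$ with root mean squared error at most $a_n$ throughout $\mathcal P$, then every separate estimator using $\widehat m_0$ has $\mathcal R_n\ge c(na_n^{d/\beta})^{-1/2}$ for large $n$.

*Proof.* Take uniform covariates and Poisson outcomes with $\log\mu_0=\log\mu_1=t\Psi\{(z-z_0)/w\}$, where $0\le t\le4a_n$ and $w=Ca_n^{1/\beta}$. The mean of $\log\widehat m_0(z_0)$ increases by at least $2a_n$ over this interval, so its derivative is at least $1/2$ at some $t$. The Fisher information is at most $Cnw^d$. By the Cramér–Rao inequality, the variance at that $t$ is at least $c/(nw^d)$. Subtracting the independent fit from the other arm cannot reduce it. ∎

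At the optimal prediction rate $a_n\asymp n^{-\beta/(2\beta+d)}$, the contrast is no more accurate than the predictions, however simple $D$ is. To do better, the fits must have large biases that agree.

### 2.2 Training

Fix $\eta\in(0,\rho_*)$, and let $J=\lceil1/\eta\rceil$ and $\ell=\lceil d/\rho_*\rceil$. Partition $[0,1]^d$ into cubic *windows* of side $H$, and each window into $K=(H/h)^d$ cubic *cells* of side $h$, where

$$H^{-1}=\lceil n^{1/(2\gamma+d)}\rceil,\qquad H/h=\lceil Hn^{(1-\eta)/d}\rceil .$$

When $\gamma=\infty$ there is one window. Put $M=\lfloor e^{-L}nh^d/\{2(J+1)\}\rfloor$. Then

$$h^d\asymp n^{-(1-\eta)},\quad M\asymp n^\eta,\quad KM\asymp n^{2\rho_*},\quad M^{-J}+(h/H)^\ell\le C/n. \tag{1}$$

Each arm carries out the following two steps on its own.

#### 2.2.1 Balancing Within Cells

Rescale a cell to the unit cube. Let $b(x)$ be the vector of monomials of degree at most $\ell$, including the constant, and let $\bar b=\int_{[0,1]^d} b(x)\,dx$. For a measure $\nu$ on the unit cube, define

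$$F_\nu(t)=\int e^{t^\top b}\,d\nu-t^\top\bar b. \tag{2}$$

At a stationary point, the tilted measure $e^{t^\top b}\nu$ has the same moments up to degree $\ell$ as the uniform law.

For $k=1,\dots,J$, let $\widehat t_{jk}$ minimize (2) over $\|t\|\le C_1$, with $\nu$ the empirical covariate distribution of the first $kM$ patients in cell $j$. Let $c_1,\dots,c_J$ solve $\sum_kc_kk^{-i}=1\{i=0\}$ for $0\le i<J$. The weight function in cell $j$ is

$$\widehat\omega_j(x)=\Big\{\sum_{k=1}^Jc_k\exp\big(\widehat t_{jk}^\top b(x)\big)\Big\}_+. \tag{3}$$

This combination removes the finite-sample bias of the weights, which would otherwise differ between the arms. We write $\widehat\omega_j(Z)$ for its value at the rescaled position of $Z$.

#### 2.2.2 Working Regression Within Windows

Rescale a window to the unit cube. Let $\psi(z)$ be the vector of monomials of degree less than $\gamma$ in these coordinates, with $\psi(z)=\tilde z$ if $\gamma=\infty$. Let $\bar\psi$ be its mean under the uniform law on the window. Let $\mathcal I_j$ index the next $M$ patients in cell $j$, after the $JM$ already used. Define $\widehat\theta_r$ to minimize the convex function

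$$\widehat{\mathcal L}_r(\theta)=\frac1{KM}\sum_{j=1}^K\sum_{i\in\mathcal I_j}\widehat\omega_j(Z_i)\,Y_i\,e^{-\theta^\top\psi(Z_i)}+\theta^\top\bar\psi \tag{4}$$

over $\|\theta\|\le C_2$. If some cell of the window has fewer than $(J+1)M$ patients, set $\widehat\theta_r=0$. Ties in either minimization are broken by least norm. The radii $C_1$ and $C_2$ depend only on $(d,\gamma,L)$ and are specified in Appendix A. On the window, arm $r$ reports

$$\widehat m_r(z)=\exp\{\widehat\theta_r^\top\psi(z)\}.$$

**Theorem 1.** Under Assumption 1, the separate estimator $\widehat D=\widehat m_1/\widehat m_0$ satisfies, for large $n$,

$$\mathcal R_n(\widehat D)\le C\big\{n^{-\rho_*}+n^{-(1-\eta)s}\big\}.$$

If $\gamma=\infty$, the same bound holds for $(\mathrm E\|\widehat\theta_1-\widehat\theta_0-\delta_0\|^2)^{1/2}$. The estimator does not use $\alpha$ or $\beta$.

The proof is in Appendix A. If $s>\rho_*$ and $\eta$ is small enough, the oracle rate is attained with no logarithmic loss. The estimator is consistent when $\alpha=0$ and when $\beta=0$, so either nuisance function may be arbitrarily rough. In the log-linear model, root-$n$ consistency requires only $\alpha+\beta>d/2$. By comparison, estimating both nuisance functions at rate $o(n^{-1/4})$, as assumed by Yadlowsky et al., corresponds to $\min(\alpha,\beta)>d/2$.

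**Remark 1.** The form of (4) matters. Multiplying the mean by $e^{\delta^\top\psi}$ shifts the population minimizer by exactly $\delta$, even under misspecification. The Poisson score generally has this property only for constant multipliers. This explains why the two regression estimator of Yadlowsky et al. is consistent under homogeneity but can be biased otherwise.

**Remark 2.** Suppose there are several arms and each pair $(0,r)$ satisfies Assumption 1. By the triangle inequality, every $\widehat D_{ij}=\widehat m_i/\widehat m_j$ has the rate in Theorem 1. The identity $\widehat D_{ij}=\widehat D_{il}\widehat D_{lj}$, asked for in the discussion of Yadlowsky et al., holds by construction. See Yin et al. (2022) for jointly fitted multi-arm models.

### 2.3 Limits of separate fitting

We prove the lower bound for a much larger class than separate estimators. In a *$B$-bit protocol*, the arms share a random seed and send each other at most $B$ bits in any number of rounds. The seed and the earlier bits determine who sends next. Each bit may depend on these, on the sender's data and on private randomness. One designated arm then computes the output from the messages and its own data. We consider $B=n^\kappa$, and let $\kappa=\infty$ stand for unrestricted use of the pooled data. Define

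$$\rho(\kappa)=\begin{cases}\rho_*, & s\ge\rho_*,\\[1ex] \max\left\{s,\ \min\left(\dfrac{(1+\kappa)s}{1+2s},\ \dfrac{2s\rho_*}{s+\rho_*}\right)\right\}, & s<\rho_*.\end{cases}$$

**Theorem 2.** Under Assumption 1, the following hold, even if the outcomes are known to be Poisson.

- (a) If $0<\kappa\le\infty$ and $\rho>\rho(\kappa)$, then for large $n$ every $n^\kappa$-bit protocol has $\mathcal R_n\ge n^{-\rho}$.
- (b) If $\rho>\min(s,\rho_*)$, then for large $n$ every separate estimator has $\mathcal R_n\ge n^{-\rho}$.
- (c) Let $\gamma=\infty$ and $\rho>s$, and consider testing $D\equiv1$ against $D(z)=\exp(n^{-\rho}z_1)$. For any sequence of $n^{2s}$-bit protocols, the sum of the worst-case type I and type II errors is at least $1-o(1)$.

The proof is in Appendix B. Part (c) says that interactions of this size cannot be distinguished from spurious ones on that budget. The next result shows when a larger budget helps. Let $k_0$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\max(\alpha,\beta)$. Thus $k_0=1$ when $\alpha,\beta\le1$.

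**Theorem 3.** Under Assumption 1, suppose that $\rho>s$ and

$$2\rho+k_0(\rho/s-1)<\min(\kappa,\ 1-\rho d/\gamma). \tag{5}$$

Then, for large $n$, there is an $n^\kappa$-bit protocol with $\mathcal R_n\le Cn^{-\rho}$. It uses a single message from arm 0 to arm 1.

The proof is in Appendix C. Define the *minimax exponent* of a class of procedures as the supremum of the $\rho$ for which some sequence in the class has $\mathcal R_n=O(n^{-\rho})$.

**Corollary 1.** Let Assumption 1 hold and let $0<\kappa\le\infty$.

- (i) The minimax exponent of separate estimators is $\min(s,\rho_*)$.
- (ii) The minimax exponent of $n^\kappa$-bit protocols is larger than this if and only if $s<\rho_*$ and $\kappa>2s$. Otherwise the two are equal.
- (iii) If $\alpha,\beta\le1$, the minimax exponent of $n^\kappa$-bit protocols is $\rho(\kappa)$.

*Proof.* Part (i) follows from Theorems 1 and 2(b). The estimator of Theorem 1 can be computed at $z_0$ to accuracy $1/n$ by sending $O(\log n)$ bits. If $s\ge\rho_*$ or $\kappa\le2s$, then $\rho(\kappa)=\min(s,\rho_*)$, which settles (ii) and (iii) in these cases. Otherwise (5) holds at $\rho=s$, and hence at some $\rho>s$. If also $k_0=1$, then (5) is equivalent to $\rho<\rho(\kappa)$. ∎

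**Remark 3.** Theorems 1 and 2, and hence Corollary 1(i), have the same form for the difference-based CATE. Replace Assumption 1(c)–(e) by $\mu_0\in\mathcal H(\beta,L)$, $\mu_1-\mu_0\in\mathcal H(\gamma,L)$ and $\operatorname{var}(Y\mid Z)\le e^L$. Replace $\log D$ by $\mu_1-\mu_0$, ratios of fits by differences, and Poisson outcomes by Gaussian ones. The changes to the estimator and proofs are given at the ends of Appendices A and B.

## 3 Discussion

There are three conclusions. First, within Assumption 1, separate fitting is compatible with double robustness and with the oracle rate. The obstacle is the requirement that each fit be a good prediction. In particular, tuning each arm to the optimal prediction rate rules out the oracle rate when $\gamma>\beta>0$.

Second, separate fitting loses in the exponent exactly when $s<\rho_*$. For $\alpha,\beta\le1$, the separate exponent is then the minimum of $s$ and $\rho_*$, and the pooled exponent is their harmonic mean.

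Third, this loss cannot be repaired by exchanging modest summaries. Fitted models, gradients and covariate moments leave the exponent unchanged as long as they occupy at most $n^{2s}$ bits in total.

The results have limitations. They require a known common support and densities bounded below on it. The estimator uses $\gamma$ and $L$, and it is designed to establish rates; we have not studied its finite-sample performance, its efficiency or confidence intervals. For $s\le\rho_*$, our bounds for separate estimators agree only up to an arbitrarily small power of $n$. When $\max(\alpha,\beta)>1$, we identify the budget at which improvement begins, but not the exact exponent beyond it.

## A Appendix: Proof of Theorem 1

The first lemma shows that balancing nearly erases any difference between two densities whose log ratio is nearly a polynomial.

**Lemma 1.** Let $b$ be the vector of monomials up to a fixed degree on the unit cube, and let $p$ be a function with $|\log p|\le L'$. Then $F_p$ in (2) has a unique minimizer $t_p$, whose norm is bounded in terms of $L'$, $d$ and the degree. The function $\Lambda_p=pe^{t_p^\top b}$ is a probability density with $\int b\Lambda_p=\bar b$. If $p'$ is another such function and $|\log(p'/p)-a^\top b|\le\epsilon$ for some vector $a$, then

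$$\|\Lambda_{p'}-\Lambda_p\|_1\le\epsilon.$$

*Proof.* With $q=t^\top b$, we have $F_p(t)=\int(pe^q-q)\ge\int|q|-C$, while $F_p(0)\le e^{L'}$. Strict convexity and the equivalence of norms on polynomials give a unique, bounded minimizer. The moment identity is its first-order condition.

Write $\log(\Lambda_{p'}/\Lambda_p)=\tilde a^\top b+e$ with $|e|\le\epsilon$. The two densities give $b$ the same mean. Applying Pinsker's inequality in both directions,

$$\|\Lambda_{p'}-\Lambda_p\|_1^2\le\int(\Lambda_{p'}-\Lambda_p)\log\frac{\Lambda_{p'}}{\Lambda_p}=\int(\Lambda_{p'}-\Lambda_p)\,e\le\epsilon\|\Lambda_{p'}-\Lambda_p\|_1.\qquad∎$$

The rescaled covariate density $p$ in any cell satisfies $|\log p|\le2L$. Choose $C_1$ so that $\|t_p\|\le C_1-1$ for all such $p$.

**Lemma 2.** Let $\widehat\omega$ be computed by (3) from $JM$ independent draws from such a density $p$, and let $\omega=e^{t_p^\top b}$. Then $0\le\widehat\omega\le C$ and, uniformly in $x$ and $p$,

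$$|\mathrm E\,\widehat\omega(x)-\omega(x)|\le CM^{-J},\qquad \mathrm E\{\widehat\omega(x)-\omega(x)\}^2\le C/M.$$

*Proof.* Let $G=\nabla F_p$. Let $G_N$ be its empirical version from $N$ draws, and $\widehat t$ the constrained empirical minimizer. Collect in a vector $V_N$ the partial derivatives of $G_N-G$ at $t_p$ of orders $0,\dots,2J$. This vector is an average of bounded, centered, independent vectors, so $\mathrm E\|V_N\|^{2J}\le CN^{-J}$.

Let $P_v$ be the Taylor polynomial with derivative vector $v$. The derivatives of $G$ are uniformly bounded on the ball $\|t\|\le C_1$, and $G'(t_p)\succeq cI$. By the implicit function theorem, the equation $G(t)+P_v(t-t_p)=0$ has a smooth solution $T(v)$ for $\|v\|\le c$, with $T(0)=t_p$ and derivatives bounded uniformly in $p$.

Suppose $\|V_N\|\le c$, with $c$ small. Then $T(V_N)$ lies in the ball, and Taylor's theorem gives $\|G_N\{T(V_N)\}\|\le C\|V_N\|^{2J}$. Also $G_N'(t_p)\succeq cI$. Since $e^{(t-t_p)^\top b}$ is bounded below, the empirical criterion is strongly convex on the whole ball. Therefore

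$$\|\widehat t-T(V_N)\|\le C\|G_N\{T(V_N)\}\|\le C\|V_N\|^{2J}.$$

Expanding $v\mapsto e^{T(v)^\top b(x)}$ at zero gives

$$e^{\widehat t^\top b(x)}=\omega(x)+Q_x(V_N)+O(\|V_N\|^{2J}). \tag{6}$$

Here $Q_x$ is a polynomial of degree less than $2J$ with no constant term, and its coefficients are bounded and do not depend on $N$. All terms are bounded, so (6) also holds when $\|V_N\|>c$.

The expectation of a nonconstant monomial in a centered sample mean is a polynomial in $1/N$ with no constant term. Hence

$$\mathrm E\,e^{\widehat t^\top b(x)}=\omega(x)+\sum_{i=1}^{J-1}a_i(x)N^{-i}+O(N^{-J}).$$

The combination over $N=M,2M,\dots,JM$ in (3) cancels the sum. By (6), this combination differs from $\omega(x)$ by a variable whose $2J$th moment is at most $CM^{-J}$. This gives the mean square bound. Since $\omega\ge c$, it also shows that the combination is negative with probability at most $CM^{-J}$. Taking the positive part therefore changes its mean by $O(M^{-J})$. ∎

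We now prove the theorem, working in the window that contains $z_0$. Extend each arm to an infinite independent sequence. The successive patients in a cell are then independent draws from the conditional law in that cell, and different cells are independent. The estimator built from these sequences differs from the actual one only if some cell is short of patients. By Chernoff's bound this has probability at most $Ke^{-cM}$. Both estimators are bounded, so we may analyze the former.

**Population targets.** Let $p_{rj}$ be the rescaled covariate density of arm $r$ in cell $j$. Let $\Lambda_r$ be the probability measure on the window that gives each cell mass $1/K$ and has rescaled density $\Lambda_{p_{rj}}$ within cell $j$. Define

$$\mathcal L_r(\theta)=\int\mu_re^{-\theta^\top\psi}\,d\Lambda_r+\theta^\top\bar\psi.$$

The measure $\mu_r\Lambda_r$ has a bounded log density relative to the uniform law on the window. So $\mathcal L_r$ is strongly convex on bounded sets. By Lemma 1 with $b=\psi$ and $t=-\theta$, its minimizer $\theta_r^*$ is bounded. Choose $C_2$ so that $\|\theta_r^*\|\le C_2-1$ throughout $\mathcal P$.

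**Stochastic error.** For any bounded function $g$,

$$\mathrm E\Big\{\frac1{KM}\sum_j\sum_{i\in\mathcal I_j}\widehat\omega_j(Z_i)Y_ig(Z_i)-\int g\mu_r\,d\Lambda_r\Big\}^2\le C\|g\|_\infty^2\Big(\frac1{KM}+M^{-2J}\Big). \tag{7}$$

To see this, take $\|g\|_\infty=1$ and note that the $K$ cell averages are independent. Given $\widehat\omega_j$, the $j$th has variance at most $C/M$ and mean $\int\widehat\omega_jg\mu_rp_{rj}$. By Lemma 2, this conditional mean has variance at most $C/M$ and bias at most $CM^{-J}$.

Apply (7) to the gradient and Hessian of (4) at $\theta_r^*$. By (1), the gradient has mean square at most $Cn^{-2\rho_*}$. Outside an event of probability $Cn^{-2\rho_*}$, the Hessian is at least $cI$. Because the weights and outcomes are nonnegative, $\widehat{\mathcal L}_r$ is then strongly convex on the whole ball, and $\|\widehat\theta_r-\theta_r^*\|\le C\|\nabla\widehat{\mathcal L}_r(\theta_r^*)\|$. Thus

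$$\mathrm E\|\widehat\theta_r-\theta_r^*\|^2\le Cn^{-2\rho_*}. \tag{8}$$

**Bias.** We may replace $\alpha$ and $\beta$ by $\min(\alpha,d)$ and $\min(\beta,d)$, because $h^d\le Cn^{-\rho_*}$. Both are then at most $\ell$.

By Taylor's theorem, $\log D=\delta^\top\psi+O(n^{-\rho_*})$ on the window for a bounded vector $\delta$. If $\gamma=\infty$, this is exact with $\delta=\delta_0$. Put $g=\psi\mu_0e^{-\theta_0^{*\top}\psi}$. The first-order condition in arm 0 is $\int g\,d\Lambda_0=\bar\psi$. Consequently,

$$\nabla\mathcal L_1(\theta_0^*+\delta)=\int g\,d(\Lambda_0-\Lambda_1)+O(n^{-\rho_*}). \tag{9}$$

In each cell, $\log(p_{1j}/p_{0j})$ is within $Ch^\alpha$ of a polynomial of degree at most $\ell$. By Lemma 1, the restriction of $\Lambda_0-\Lambda_1$ to the cell has total variation at most $Ch^\alpha/K$, and it annihilates polynomials of degree at most $\ell$.

In the same cell, $\log\mu_0$ is within $Ch^\beta$ of a Taylor polynomial $q_j$ with bounded derivatives, where $q_j=0$ if $\beta=0$. The derivatives of order $\ell$ of $\psi e^{q_j-\theta_0^{*\top}\psi}$ are at most $CH^{-\ell}$. Hence $g$ is within $C\{h^\beta+(h/H)^\ell\}$ of a polynomial of degree at most $\ell$.

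Summing over cells, the integral in (9) is $O(h^{\alpha+\beta}+n^{-1})$. Strong convexity of $\mathcal L_1$ gives

$$\|\theta_1^*-\theta_0^*-\delta\|\le C\{n^{-\rho_*}+n^{-(1-\eta)s}\}.$$

Together with (8), this proves Theorem 1. ∎

**The difference scale.** Let $\Sigma$ be the uniform mean of $\psi\psi^\top$ on the window. Use the fit $\widehat\theta_r^\top\psi$, where $\widehat\theta_r=\Sigma^{-1}(KM)^{-1}\sum_j\sum_{i\in\mathcal I_j}\widehat\omega_j(Z_i)Y_i\psi(Z_i)$. Then (7) gives (8) with $\theta_r^*=\Sigma^{-1}\int\psi\mu_r\,d\Lambda_r$, and

$$\Sigma(\theta_1^*-\theta_0^*)=\int\psi\mu_0\,d(\Lambda_1-\Lambda_0)+\int\psi(\mu_1-\mu_0)\,d\Lambda_1.$$

The first integral is $O(h^{\alpha+\beta}+n^{-1})$ as above. The second is $\Sigma\delta+O(n^{-\rho_*})$, where $\delta^\top\psi$ is the Taylor polynomial of $\mu_1-\mu_0$. This holds because $\Lambda_1$ has uniform moments in each cell, so that $\int\psi\psi^\top d\Lambda_1=\Sigma+O\{(h/H)^\ell\}$.

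## B Appendix: Proof of Theorem 2

### B.1 A communication inequality

**Lemma 3.** Two parties hold independent inputs and run a $B$-bit protocol with transcript $\mathcal T$. Let $U_1,\dots,U_K$ be independent functions of the first input, and $V_1,\dots,V_K$ independent functions of the second. Suppose that each is bounded by $A$ in absolute value and is nonzero with probability at most $\lambda\le1/2$. Put $W=\sum_j(U_j-\mathrm EU_j)(V_j-\mathrm EV_j)$. Then every $[0,1]$-valued function $\phi$ of the transcript satisfies

$$|\mathrm E\,\phi W|\le20A^2\sqrt{\lambda\min(B,K\lambda)}.$$

The bound with $K\lambda$ in place of the minimum holds for every $[0,1]$-valued random variable $\phi$.

*Proof.* The last claim follows from $\mathrm EW^2\le KA^4\lambda^2$. For the other bound, condition on the shared seed and regard private randomness as part of the inputs. Write $U_j=\int_0^A(1\{U_j>x\}-1\{U_j<-x\})\,dx$, and likewise for $V_j$. At the cost of a factor $4A^2$, we may assume that $U_j$ and $V_j$ are indicators with means $\lambda_j,\lambda_j'\le\lambda$. It then suffices to show that $\mathrm E\{\mathrm E(W\mid\mathcal T)^2\}\le25\lambda B$.

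The inputs that produce a given transcript form a product set, so the two inputs remain independent given $\mathcal T$. Define

$$p_j=\mathrm E(U_j\mid\mathcal T,U_1,\dots,U_{j-1}),\qquad q_j=\mathrm E(V_j\mid\mathcal T,V_{j+1},\dots,V_K),$$

and $W'=\sum_j(U_j-p_j)(V_j-q_j)$. Then $\mathrm E(W'\mid\mathcal T)=0$. Given $\mathcal T$, the variable $U_j-p_j$ is orthogonal to $U_k$ for $k<j$, and $V_j-q_j$ is orthogonal to $V_k$ for $k>j$. All cross terms therefore vanish, and

$$\mathrm E(WW')=\mathrm E(W'^2)=\sum_j\mathrm E\{p_j(1-p_j)q_j(1-q_j)\}.$$

It follows that

$$\mathrm E\{\mathrm E(W\mid\mathcal T)^2\}\le\mathrm E(W-W')^2=\sum_j\Big[\lambda_j(1-\lambda_j)\lambda_j'(1-\lambda_j')-\mathrm E\{p_j(1-p_j)q_j(1-q_j)\}\Big]. \tag{10}$$

Fix $j$, and put $a=p_j-\lambda_j$ and $a'=q_j-\lambda_j'$. Conditional independence gives $\mathrm E(p_jq_j)=\mathrm E(U_jV_j)=\lambda_j\lambda_j'$. So $\mathrm Ea=\mathrm Ea'=\mathrm E(aa')=0$.

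Write $p_j(1-p_j)=l-a^2$, where $l=\lambda_j(1-\lambda_j)+(1-2\lambda_j)a\le\lambda+|a|$. Define $l'$ in the same way from $q_j$. The first product in the $j$th term of (10) equals $\mathrm E(ll')$, so that term is

$$\mathrm E(a^2l'+a'^2l-a^2a'^2)\le\lambda\,\mathrm E(a^2+a'^2)+2\,\mathrm E|aa'|. \tag{11}$$

Let $\Delta_j=\mathrm{kl}(p_j\|\lambda_j)+\mathrm{kl}(q_j\|\lambda_j')$, where kl is the Bernoulli divergence. We use the standard inequality $\mathrm{kl}(p\|p')\ge(p-p')^2/\{2\max(p,p')\}$. It gives $a^2+a'^2\le2\Delta_j$.

Suppose next that $a'<0<a$, so that $|a'|\le\lambda$. If $a\le\lambda$, then $\Delta_j\ge(a^2+a'^2)/(4\lambda)$. If $a>\lambda$, then $\Delta_j\ge a/4$. In both cases $|aa'|\le4\lambda\Delta_j$. The case $a<0<a'$ is symmetric. Since $\mathrm E(aa')=0$,

$$\mathrm E|aa'|=2\,\mathrm E(aa')_-\le8\lambda\,\mathrm E\Delta_j.$$

Thus (11) is at most $18\lambda\,\mathrm E\Delta_j$. By independence and the chain rule for mutual information,

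$$\sum_j\mathrm E\Delta_j=I(U_1,\dots,U_K;\mathcal T)+I(V_1,\dots,V_K;\mathcal T)\le2B\log2.$$

As $36\log2<25$, the lemma follows. ∎

### B.2 A path of priors

Every estimator has $\mathcal R_n\ge cn^{-\rho_*}$. To see this, take $f_0=f_1=\mu_0=1$ and Poisson outcomes. Compare $\log D=0$ with $\log D=cn^{-\rho_*}\Psi\{n^{\rho_*/\gamma}(z-z_0)\}$, or with $\log D=cn^{-1/2}$ if $\gamma=\infty$. The Kullback–Leibler divergence is bounded, so Le Cam's two-point bound applies. This proves (a) and (b) when $s\ge\rho_*$.

From now on, assume either $s<\rho_*$ and $\rho>\rho(\kappa)$, or the setting of (c) with $\kappa=2s$. In both cases $\rho>s$, $\gamma>sd$, and

$$1-2\rho-\rho/s+\min(\kappa,\,1-\rho d/\gamma)<0.$$

We can therefore choose $\rho'\in(s,\rho)$ and $\epsilon>0$ such that $\rho'/(sd)>\rho/\gamma$ and

$$1-2\rho-\rho'/s+\min(\kappa,\,1-\rho d/\gamma)+4\epsilon<0. \tag{12}$$

For this appendix, set

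$$\tau=n^{-\rho},\quad H=\tau^{1/\gamma},\quad h=n^{-\rho'/(\alpha+\beta)},\quad \lambda=nh^d=n^{1-\rho'/s},\quad u=\frac{h^\beta}{\log^3n},\quad v=\frac{h^\alpha}{\log n}.$$

Then $\lambda$, $h/H$ and $\tau/(uv)$ all tend to zero at polynomial speed.

**Sites.** Let $\varphi$ be a tensor product of centered cardinal B-splines of sufficiently high fixed order. Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals one on the support of $\varphi$. For $j\in\mathbb Z^d$, put $\varphi_j(z)=\varphi(z/h-j)$ and $\chi_j(z)=\chi(z/h-j)$. The *patch* $S_j$ is the support of $\chi_j$ within $[0,1]^d$. The sites $j$ can be colored with a bounded number of colors so that patches of one color are disjoint.

The alternative will be $\log D=\sum_j\tau_j\varphi_j$. The $\varphi_j$ sum to one and reproduce affine functions. The derivatives of such a spline are bounded by the corresponding finite differences of its coefficients, divided by powers of $h$.

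- If $\gamma<\infty$, take $\tau_j=c_0\tau\Psi\{(hj-z_0)/H\}$. Derivatives of order $k\le\lceil\gamma\rceil$ are at most $Cc_0H^{\gamma-k}$. So $\log D\in\mathcal H(\gamma,L)$ for small $c_0$, and $\log D(z_0)=c_0\tau$ for large $n$.
- If $\gamma=\infty$, take $\tau_j=c_0\tau$ for (a), and $\tau_j=\tau hj_1$ for (c). These give $\log D=c_0\tau$ and $\log D=\tau z_1$.

Keep only the sites with $\tau_j\ne0$ and $S_j\ne\emptyset$. Their number is $K\le C(H/h)^d$, so $K\lambda\le Cn^{1-\rho d/\gamma}$. Fix an integer $m$ such that $K\lambda^{m+1}\to0$. Put $\vartheta_j=\tau_j/u$, so that $\max_j|\vartheta_j|/v\to0$.

**Latent variables.** Let $A$ be uniform on $m$ fixed distinct points of $[0,a_0]$, where $a_0$ is a small constant. Let $\zeta$ be an independent random sign, and put $A'=A+v\zeta$. We claim that there is a function $c_v$, bounded uniformly for small $v$, such that $\sigma=\zeta c_v(A)/v$ satisfies

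$$\mathrm E(\sigma\mid A)=0,\qquad \mathrm E\{(1-\sigma)q(A')\}=q(-1)\quad\text{for all polynomials $q$ of degree at most }m. \tag{13}$$

The first identity is automatic, as is the second for constant $q$. In general,

$$\mathrm E\{\sigma q(A')\}=\mathrm E\Big\{c_v(A)\,\frac{q(A+v)-q(A-v)}{2v}\Big\}.$$

The cases $q(a)=a,\dots,a^m$ of (13) are thus $m$ linear equations for the $m$ values of $c_v$, with bounded right-hand sides. As $v\to0$, their matrix converges to a Vandermonde matrix with rescaled rows, which is invertible. This proves the claim.

Let $g$ be the standard logistic density. For $t\in[0,1]$, draw $w_j=(A_j,\zeta_j,\xi_j)$ independently across sites. The pair $(A_j,\zeta_j)$ is distributed as above, and $\xi_j$ has conditional density

$$g_{jt}(\xi)=(1-\sigma_j)g(\xi)+\sigma_jg(\xi+t\vartheta_j).$$

This integrates to one. Since $|(\log g)'|\le1$ and $|\sigma_j\vartheta_j|\to0$ uniformly, the functions $g_{jt}$, $g$ and $g(\cdot+t\vartheta_j)$ are within a factor of two of each other for large $n$. In particular, $g_{jt}$ is a density.

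**Data.** Given $w=(w_j)$, let the arms be independent Poisson processes with covariate intensities $4nF_0$ and $4nF_1$, marked by Poisson outcomes with means $\mu_0$ and $\mu_1$, where

$$F_0=\prod_j(1+A_j\chi_j),\qquad F_1=\prod_j(1+A_j'\chi_j),$$

$$\log\mu_0=u\sum_j\xi_j\varphi_j,\qquad \log\mu_1=u\sum_j(\xi_j+t\vartheta_j)\varphi_j.$$

Thus $\log D=t\sum_j\tau_j\varphi_j$.

Let $f_r=F_r/\int F_r$. The patches have bounded overlap, so for small $a_0$ we have $F_r\ge1/2$ and $|\log f_r|\le L$. The derivatives of order $k$ of $\log(f_1/f_0)$ are at most $Cvh^{-k}$, so this function lies in $\mathcal H(\alpha,C/\log n)$. With probability tending to one, $\max_j|\xi_j|\le\log^2n$, and then $\log\mu_0\in\mathcal H(\beta,C/\log n)$. Hence the prior gives $\mathcal P$ probability $1-o(1)$.

Each arm has at least $n$ points with probability $1-o(1)$. Let each arm run the given protocol on $n$ of its points, chosen and ordered at random, or on a default input if it has too few. Append the protocol's binary decision $\phi$ to the transcript, and put $e(t)=\mathrm E_t\phi$. We will show that, uniformly over protocols,

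$$\sup_{0\le t\le1}|e'(t)|\to0. \tag{14}$$

### B.3 The derivative along the path

Let $\bar\mu_j$ be the supremum of $\mu_0+\mu_1$ on $S_j$. The $\xi_j$ have exponential tails and $u\to0$, so every fixed moment of $\bar\mu_j$ is bounded for large $n$. This also justifies the differentiations under integrals below.

Give each site its own copy of $t$, so that $e'(t)$ is the sum of the partial derivatives $\partial_je$. Fix $j$. Condition on the other latent variables and on the data outside $S_j$, whose law does not involve site $j$.

Let $X_{rj}$ be the data of arm $r$ in $S_j$, and let $N_{rj}$ be the number of its points. Write $P^r_{a,\xi}$ for the law of $X_{rj}$ when site $j$ contributes the factor $1+a\chi_j$ to the intensity and the term $u\xi\varphi_j$ to the log mean. This is defined for all $|a|\le1$. Its score in $\xi$ is $u\varsigma_{rj}$, where

$$\varsigma_{rj}=\sum_{(Z_i,Y_i)\in X_{rj}}\varphi_j(Z_i)\{Y_i-\mu_r(Z_i)\}.$$

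Drop the index $j$ from the latent variables and from $\vartheta_j$. After a change of variable in the second part of $g_{jt}$, the law of $(X_{0j},X_{1j})$ is

$$Q_t=\mathrm E_{A,\zeta}\int g(\xi)\Big\{(1-\sigma)P^0_{A,\xi}\otimes P^1_{A',\xi+t\vartheta}+\sigma P^0_{A,\xi-t\vartheta}\otimes P^1_{A',\xi}\Big\}\,d\xi. \tag{15}$$

Write $\dot Q_t$ for its derivative in $t$.

**Step 1: neither marginal moves appreciably.** The arm 0 marginal of (15) does not depend on $t$, because $\mathrm E(\sigma\mid A)=0$. The arm 1 marginal of $\dot Q_t$ is

$$\tau_j\int g(\xi)\,\mathrm E_{A,\zeta}\{(1-\sigma)\,l(A')\}\,\varsigma_{1j}\,P^1_{0,\xi+t\vartheta}\,d\xi, \tag{16}$$

where, with $0\le\nu_j\le C\lambda$,

$$l(a)=\frac{dP^1_{a,\xi}}{dP^1_{0,\xi}}=e^{-a\nu_j}\prod_{i=1}^{N_{1j}}\{1+a\chi_j(Z_i)\}.$$

Since $\chi_j=1$ wherever $\varphi_j\neq0$, we have $\varsigma_{1j}\,l(-1)=0$.

The power series coefficients of $l$ are dominated in absolute value by those of $e^{a\nu_j}(1+a)^{N_{1j}}$. Evaluate the latter at $a=1/\lambda$. It follows that, on $|a|\le1$, the remainder of $l$ after degree $m$ is at most $C\lambda^{m+1}(1+1/\lambda)^{N_{1j}}$. By (13) and $|\sigma|\le C/v$,

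$$\big|\varsigma_{1j}\,\mathrm E_{A,\zeta}\{(1-\sigma)l(A')\}\big|\le Cv^{-1}\lambda^{m+1}|\varsigma_{1j}|(1+1/\lambda)^{N_{1j}}.$$

Given the covariates, $|\varsigma_{1j}|$ has mean at most $2N_{1j}\bar\mu_j$. The count $N_{1j}$ is Poisson with mean at most $C\lambda$, so $\mathrm E\{N_{1j}(1+1/\lambda)^{N_{1j}}\}\le C$. Also $|\tau_j|/v\le1$. The total variation of (16), averaged over the conditioning variables, is therefore at most $C\lambda^{m+1}$.

**Step 2: the joint derivative is a sum of two products.** Put

$$\Gamma_j=\sigma\{1-l(A)/l(A')\}.$$

Because $|A-A'|=v$, we have $|\log\{l(A)/l(A')\}|\le Cv(1+N_{1j})$. Hence $|\Gamma_j|\le C2^{N_{1j}}$. Since $\mathrm E(\sigma\mid A)=0$,

$$\mathrm E_\zeta(\sigma P^1_{A',\xi})=\mathrm E_\zeta\{\sigma(P^1_{A',\xi}-P^1_{A,\xi})\}=\mathrm E_\zeta(\Gamma_jP^1_{A',\xi}).$$

Differentiate (15), undo the change of variable, and use this identity to replace $\sigma$ by $\Gamma_j$. The result is

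$$\dot Q_t=\tau_j\,\mathrm E_{w_j}\sum_{k=1}^2\big(U_{jk}P^0_{A,\xi}\big)\otimes\big(V_{jk}P^1_{A',\xi+t\vartheta}\big), \tag{17}$$

where $w_j$ follows its prior at time $t$ and

$$U_{j1}=\frac{g(\xi)}{g_{jt}(\xi)},\qquad V_{j1}=(1-\Gamma_j)\varsigma_{1j},\qquad U_{j2}=-\frac{g(\xi+t\vartheta)}{g_{jt}(\xi)}\,\varsigma_{0j},\qquad V_{j2}=\Gamma_j.$$

Given $w$, each $U_{jk}$ is a function of $X_{0j}$ and each $V_{jk}$ is a function of $X_{1j}$. Every fixed moment of these variables is bounded for large $n$.

**Step 3: centering.** Let $\Phi(x,y)$ be the probability that $\phi=1$ when $(X_{0j},X_{1j})=(x,y)$, with the data outside the patch held fixed. Then $\partial_je=\mathrm E\int\Phi\,d\dot Q_t$. By Step 1, this changes by $O(\lambda^{m+1})$ if $\Phi$ is replaced by

$$\Phi(x,y)-\Phi(\emptyset,y)-\Phi(x,\emptyset)+\Phi(\emptyset,\emptyset).$$

In (17), this replacement is the same as keeping $\Phi$ and subtracting from each signed measure its total mass, placed at the empty configuration. That turns $U_{jk}$ into a function $\widetilde U_{jk}$ which agrees with it on nonempty configurations and has

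$$\widetilde U_{jk}(\emptyset)=-\frac{\mathrm E(U_{jk}1\{N_{0j}>0\}\mid w)}{P(N_{0j}=0\mid w)}.$$

The same applies to $V_{jk}$. The new variables have conditional mean zero given $w$, and their moments remain bounded. Summing over sites,

$$e'(t)=\sum_{k=1}^2\sum_j\tau_j\,\mathrm E_t\big(\phi\,\widetilde U_{jk}\widetilde V_{jk}\big)+O(K\lambda^{m+1}). \tag{18}$$

**Step 4: applying Lemma 3.** The variable $\widetilde U_{jk}$ is the conditionally centered version of $\widetilde U_{jk}-\widetilde U_{jk}(\emptyset)$. The latter is nonzero with conditional probability at most $C\lambda$. Truncate it at $\pm n^\epsilon$ before centering, and do the same for $\widetilde V_{jk}$. All moments are bounded and $K$ is polynomial in $n$, so this changes (18) by $o(1)$.

Given $w$, the arms are independent, and within each arm the patches of one color are independent. Apply Lemma 3 conditionally on $w$ to each color and each $k$, absorbing the bounded factor $\tau_j/\tau$ into $U_{jk}$. We obtain

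$$|e'(t)|\le C\tau n^{2\epsilon}\sqrt{\lambda\min(n^\kappa+1,\ K\lambda)}+o(1).$$

By (12), this tends to zero, which proves (14).

### B.4 Conclusion

By (14), $e(1)-e(0)\to0$. The worst-case errors of any test between $D\equiv1$ and the alternative therefore sum to at least $1-o(1)$. This proves (c).

For (a), suppose that a protocol has $\mathcal R_n\le c_0\tau/8$. By Chebyshev's inequality, thresholding $\log\widehat D(z_0)$ at $c_0\tau/2$ gives a test with both errors at most $1/16$. This is impossible for large $n$. Applying this conclusion with a slightly smaller $\rho$ removes the constant.

For (b), take $\kappa=2s$, and suppose that a separate estimator has $\mathcal R_n\le c_0\tau/8$. Arm 0 sends $\log\widehat m_0(z_0)$ modulo one, to precision $c_0\tau/8$. This takes $O(\log n)$ bits, however large the fitted value is. Arm 1 subtracts the message from $\log\widehat m_1(z_0)$, and rejects if the result is more than $c_0\tau/2$ from the nearest integer. Both errors are at most $1/9$, which is again impossible. The constant is removed as before. ∎

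**The difference scale.** Use Gaussian outcomes with unit variance, whose means are the two expressions used above for $\log\mu_0$ and $\log\mu_1$. The score in $\xi$ is still $u\varsigma_{rj}$, and the argument goes through with $\bar\mu_j$ replaced by one.

## C Appendix: Proof of Theorem 3

The protocol partials out polynomials within very small cells. This is in the spirit of Donald and Newey (1994) and of the local contrasts of Hou and Li (2026). Put

$$\tau=n^{-\rho},\qquad H=\tau^{1/\gamma},\qquad h=\tau^{1/(\alpha+\beta)},\qquad \lambda=nh^d=n^{1-\rho/s}\to0.$$

Condition (5) implies $\tau\ge n^{-1/2}$. Take a cube of side $H$ in $[0,1]^d$ that contains $z_0$, and define $\psi$ on it as in Section 2.2.2. On this cube, $\log D=\delta_*^\top\psi+O(\tau)$ for some $\delta_*$ in a fixed ball $\Omega$.

Divide the cube into $K\asymp\tau^{-2}\lambda^{-(k_0+1)}$ equal subcubes. By (5), $K\lambda$ is smaller than both $n^\kappa$ and $nH^d$ by a power of $n$. In particular, $Kh^d=o(H^d)$, so we can place a cell of side $h$ at the center $z_j$ of each subcube.

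**The protocol.** Each arm keeps an independent Poisson$(n/2)$ number of its patients. For each retained patient in one of the cells, arm 0 sends the cell index, the covariates and $\min(Y,n)$, with numerical values rounded to multiples of $1/n$. Each record takes $O(\log n)$ bits, and the number of records is Poisson with mean $O(K\lambda)$.

If the budget is exceeded, or if a Poisson count exceeds $n$, the output is $\widehat D=1$. This event has probability smaller than any power of $1/n$, so we ignore it. By Assumption 1(e), truncating and rounding an outcome changes its conditional mean by $O(1/n)$.

Call a cell *usable* if it contains exactly $k_0+1$ retained patients from the two arms together. Cells are independent, and each is usable with probability of order $\lambda^{k_0+1}$. In a usable cell, define the following.

- $\mathbf R_j$ is the vector of arm indicators $R_i$.
- $\mathbf U_j(\delta)$ is the vector with entries $Y_ie^{-R_i\delta^\top\psi(Z_i)}$, using the transmitted outcomes for arm 0.
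- $\Pi_j$ is the orthogonal projection in $\mathbb R^{k_0+1}$ onto the complement of the polynomials of degree less than $\max(\alpha,\beta)$, evaluated at the rounded covariates of both arms.

The projection $\Pi_j$ has rank at least one and does not depend on the arm indicators. Arm 1 chooses $\widehat\delta\in\Omega$ to minimize the norm of

$$G(\delta)=\frac1{K\lambda^{k_0+1}}\sum_{j\text{ usable}}\psi(z_j)\,\mathbf R_j^\top\Pi_j\mathbf U_j(\delta),$$

and reports $\log\widehat D(z_0)=\widehat\delta^\top\psi(z_0)$. Write $\bar G(\delta)=\mathrm EG(\delta)$.

**Bias.** Given the pooled covariates, the $R_i$ are independent Bernoulli variables with means $\pi(Z_i)$, where $\pi=f_1/(f_0+f_1)\in\mathcal H(\alpha,C)$. Let $\boldsymbol\pi$ and $\boldsymbol\mu_r$ be the vectors of values of $\pi$ and $\mu_r$ in a usable cell. Rounding errors are at most of order $1/n\le\min(h^\alpha,h^\beta)$. Taylor's theorem therefore gives $\|\Pi_j\boldsymbol\pi\|\le Ch^\alpha$ and $\|\Pi_j\boldsymbol\mu_0\|\le Ch^\beta$.

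Given the covariates and arm indicators, $\mathbf U_j(\delta_*)$ has mean $\boldsymbol\mu_0+O(\tau)$. Given the covariates alone, $\mathbf R_j^\top\Pi_j\mathbf U_j(\delta_*)$ thus has mean $\boldsymbol\pi^\top\Pi_j\boldsymbol\mu_0+O(\tau)=O(\tau)$. Hence $\|\bar G(\delta_*)\|\le C\tau$.

**Identification.** Let $\circ$ denote the entrywise product. Given the covariates,

$$\mathrm E\{\mathbf R_j^\top\Pi_j(\mathbf R_j\circ\boldsymbol\mu_1)\}=\boldsymbol\pi^\top\Pi_j(\boldsymbol\pi\circ\boldsymbol\mu_1)+\sum_i(\Pi_j)_{ii}\,\pi(Z_i)\{1-\pi(Z_i)\}\mu_1(Z_i). \tag{19}$$

The sum is at least $c$, because $\Pi_j$ has trace at least one. If $\alpha>0$, the first term is $O(h^\alpha)$. If $\alpha=0$, then $\beta>0$, and the first term is $\mu_1(z_j)\|\Pi_j\boldsymbol\pi\|^2+o(1)$. In both cases (19) lies between two positive constants for large $n$.

Uniformly over the cell and over $\delta\in\Omega$,

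$$e^{-\delta^\top\psi(Z_i)}-e^{-\delta_*^\top\psi(Z_i)}=e^{-\delta^\top\psi(z_j)}-e^{-\delta_*^\top\psi(z_j)}+O(\|\delta-\delta_*\|h/H).$$

Combining this with (19),

$$-(\delta-\delta_*)^\top\{\bar G(\delta)-\bar G(\delta_*)\}\ge\frac cK\sum_j\{(\delta-\delta_*)^\top\psi(z_j)\}^2-C\frac hH\|\delta-\delta_*\|^2.$$

The $z_j$ form a regular grid with $K\to\infty$, and $h/H\to0$. Therefore $\|\bar G(\delta)-\bar G(\delta_*)\|\ge c\|\delta-\delta_*\|$ on $\Omega$.

**Stochastic error.** The function $G$ and each of its derivatives in $\delta$ are sums of independent terms. Their variances are at most $C/(K\lambda^{k_0+1})\le C\tau^2$, uniformly on $\Omega$. The Sobolev embedding on $\Omega$ gives $\mathrm E\sup_\Omega\|G-\bar G\|^2\le C\tau^2$.

Finally, since $\|G(\widehat\delta)\|\le\|G(\delta_*)\|$,

$$c\|\widehat\delta-\delta_*\|\le\|\bar G(\widehat\delta)-\bar G(\delta_*)\|\le2\|\bar G(\delta_*)\|+2\sup_\Omega\|G-\bar G\|.$$

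Thus $\mathrm E\|\widehat\delta-\delta_*\|^2\le C\tau^2$, and Theorem 3 follows. ∎
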